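\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{times}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}

\begin{document}
\title{Global Convergence of a Load Balanced Policy Gradient Algorithm for Cooperative Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Load balanced policy gradient for signaling games}
\institute{}
\maketitle

\begin{abstract}
Policy gradient is the usual way to train two agents to communicate, but for a general common reward its known guarantees stop at Nash equilibria, which may transmit no information. We study softmax REINFORCE, with entropy and log-barrier terms, when the sender also pays an $L2$ penalty on the frequencies of its $k$ messages. For any reward, and any side information of the receiver, we prove that every approximate second order stationary point is within $\epsilon+3K/(2k)$ of the full information value. Here $K$ is a covering number of the states at a scale that does not depend on how many they are. With as many messages as states the second term can be removed. The last iterate reaches these bounds in polynomially many rounds, from any initial guess and with noisy bandit feedback. Without the $L2$ penalty there are games with an almost worthless local maximum, for every $k$ and every choice of the other coefficients.
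\end{abstract}

\section{Introduction}

Learned communication serves to coordinate teams of agents \cite{foerster}, to model the origin of language \cite{lazaridou,rita} and to describe how a human instructs an assistant \cite{assistance}. The basic model behind these applications is the cooperative signaling game \cite{lewis}. A sender observes a state and emits a message, a receiver reads the message and acts, and both obtain the same reward. Messages have no meaning in advance. The sender thus has no reason to encode what the receiver ignores, and the receiver has no reason to attend to what is not encoded.

We ask whether two independent policy gradient learners with a fixed vocabulary can be guaranteed to overcome this difficulty, in polynomial time and for an \emph{arbitrary} reward. We show that they can, once the usual regularizers are supplemented with the load balancing loss of mixtures of experts \cite{shazeer}. This loss does not itself reward information, since a sender that ignores the state can make it vanish. The vocabulary may be much smaller than the number of states. For instance, to compute a function of two independent inputs with error $\epsilon$, the learners need only $\log_2(1/\epsilon)+O(1)$ more bits than the best exact one-way protocol.

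After a review of earlier work, section~\ref{sec:notations} defines the game and the algorithm. Section~\ref{sec:cv} describes the stationary points, proves the convergence and shows what fails without the penalty. Section~\ref{sec:conclusion} discusses the scope of the results. The appendices contain a lemma on stochastic gradients and comments on the size of the vocabulary.

\subsection{Brief literature review}

Most of the theory concerns the Lewis game, where the receiver is rewarded for naming the state. Urn reinforcement finds a perfect code for two equiprobable states \cite{argiento}. In larger games it converges with positive probability to a protocol that confuses some states, as shown by Hu, Skyrms and Tarr\`es \cite{hu}, who also record Skyrms' question of which simple mechanism ensures that signaling emerges. The replicator dynamics has a similar defect \cite{pawlowitsch}. Several rules that are not gradient methods do solve the Lewis game \cite{catteeuw,fox,shearer}.

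A general reward brings a further obstacle, because a compromise action can be acceptable in many states and optimal in none. Bhatt and Buro \cite{bhatt} observed that standard decentralized learners often end at suboptimal protocols on random payoff matrices. Eccles et al.\ \cite{eccles} improved the empirical behavior by rewarding the sender for informative messages. The theory of policy gradient in potential games \cite{zhang_mpg} gives Nash equilibria, and the recent studies \cite{calvano,sahitaj} treat economic models of signaling with specific payoffs.

The closest guarantee is due to Ananthakrishnan et al.\ \cite{assistance}. They point out that the existing analyses of training dynamics do not ensure an optimal equilibrium and usually give no rate. They then design decentralized algorithms that secure a fraction $1-1/e$ of the optimum, for any vocabulary. In contrast, we analyze plain stochastic gradient ascent and obtain an arbitrarily small additive error, under a condition on the vocabulary. We are not aware of an earlier global optimality result for policy gradient in signaling games with arbitrary rewards.

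Several ingredients of our proofs come from elsewhere. The use of a log-barrier to turn a small gradient into a small regret is from \cite{agarwal}. The instability of a message shared by dissimilar states is of the kind that splits clusters in deterministic annealing \cite{rose}, and prescribing the masses of the clusters is known to help the EM algorithm \cite{mena}. Stochastic gradients leave strict saddles \cite{ge}, and their own noise suffices if it excites an unstable direction \cite{daneshmand}; positive rewards were used for this purpose in \cite{zhang_global}. Our last iterate estimate uses the exponential drift method of \cite{hajek}.

\section{The softmax policy gradient signaling game with $L2$ load regularization}\label{sec:notations}

There are $n$ states, $k\ge2$ messages, a finite set $\Ocal$ of observations and a finite set $\Acal$ of at least two actions. We put $d=|\Ocal||\Acal|$. In each round a pair $(S,O)$ is drawn from a fixed law, with $p_i=\Pbb[S=i]\ge p_{\min}>0$. The sender sees $S$ and sends a message $M$. The receiver sees $(M,O)$ and plays an action $A$. Both observe a reward $R\in[0,1]$ whose law depends only on $(S,O,A)$.

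The \emph{profile} of the state $i$ is the vector $w_i\in\R^d$ below, which we measure in the norm $\|\cdot\|_*$:
\begin{equation}
w_i(o,a)=\Pbb[O=o\,|\,S=i]\;\E[R\,|\,i,o,a],\qquad \|w\|_*=\sum_o\max_a|w(o,a)|.
\end{equation}
Thus $w_i\ge0$ and $\|w_i\|_*\le1$. A receiver that saw the state could earn the \emph{full information value} $J_*=\sum_ip_i\|w_i\|_*$, and no protocol earns more. We denote by $K(\delta)$ the least number of classes in a partition of the states such that $\|w_i-w_j\|_*\le\delta$ inside each class. Always $K(\delta)\le n$. The agents know neither the profiles nor the partition.

The policies have parameters $x=(u,v)$:
\begin{equation}
P_{im}=\frac{e^{u_{im}}}{\sum_{m'}e^{u_{im'}}},\qquad
Q_m(o,a)=\frac{e^{v_m(o,a)}}{\sum_{a'}e^{v_m(o,a')}}.
\end{equation}
The expected reward is $J(x)=\sum_{i,m}p_iP_{im}\langle w_i,Q_m\rangle$. We write $c=(o,a)$ for a coordinate of $\R^d$. Given a law $\omega$ on the states, the \emph{load} of the message $m$ is $\mu_m=\sum_i\omega_iP_{im}$. The functional to be maximized is
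\begin{equation}
\Lcal=\beta J-\frac{\alpha k}{2}\sum_m\Big(\mu_m-\frac1k\Big)^2
+\sum_{i,m}\omega_i\,\varphi(P_{im})+\frac{\gamma}{k}\sum_{m,c}\log Q_m(c),
\label{eq:functional}
\end{equation}
where $\varphi(s)=-\tau s\log s+\frac\lambda k\log s$. The second term is the penalty of \cite{shazeer}. The last two are an entropy bonus and the log-barriers.

We fix $0<\gamma\le1/(4d)$, so that $\gamma\le1/8$, and consider two regimes:
\begin{align}
&\text{(I) any }k: && \omega=p,\ \ \beta=1,\ \ \alpha=\frac1\gamma,\ \ \tau=\lambda=\frac{\gamma^5}{100},\ \ \delta=\frac{\gamma^8}{10^5};\\
&\text{(II) }k=n: && \omega_i=\beta=\frac1n,\ \ \alpha=\frac{8n}{\gamma^2},\ \ \tau=\lambda=\delta=\frac{\gamma^5}{200\,n}.
\end{align}
The number $\delta$ is used only in the analysis.

At iteration $t$ the agents play one round $(S,O,M,A,R)$ with the parameters $X_t$. The sender also takes two further independent states $S',S''$ of law $\omega$. In regime (I) it observes them in two additional rounds, and in regime (II) it draws them itself. The update is $X_{t+1}=X_t+\rho\,G_t$, where $\rho$ is the time step and
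\begin{align}
G_t&=\beta(1+R)Z+\nabla\Big[\sum_m\Big(\varphi(P_{S'm})-\frac{\alpha k}{2}P_{S'm}P_{S''m}\Big)+\frac\gamma k\sum_{m,c}\log Q_m(c)\Big],\nonumber\\
Z&=\nabla\log\big(P_{SM}\,Q_M(O,A)\big).
\label{eq:algorithm}
\end{align}
The first term is the REINFORCE estimator \cite{williams} with the constant baseline $-1$. Since $\E[Z|X_t]=0$, $\E[RZ|X_t]=\nabla J$ and $\sum_m\mu_m^2=\sum_m(\mu_m-1/k)^2+1/k$, we have $\E[G_t|X_t]=\nabla\Lcal(X_t)$. Each agent computes its part of $G_t$ from its own parameters and observations.

\section{Theoretical convergence results}\label{sec:cv}

Below, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant that may change from line to line. Set
\begin{equation}
\zeta=\frac{\delta\lambda\,p_{\min}}{4\alpha k^2}.
\end{equation}
We call $x$ \emph{nearly critical} if $\|\nabla\Lcal(x)\|\le\zeta$, and \emph{stable} if in addition $\nabla^2\Lcal(x)\preceq\zeta I$. Every local maximum is stable.

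To treat both regimes at once, let $\tilde w_i=\beta p_iw_i/\omega_i$. This is $w_i$ in regime (I) and $p_iw_i$ in regime (II). In both cases $\tilde w_i\ge0$, $\|\tilde w_i\|_*\le1$, $\omega_i\ge p_{\min}$ and
\begin{equation}
\beta J=\sum_{i,m}\omega_iP_{im}\langle\tilde w_i,Q_m\rangle,\qquad \beta J_*=\sum_i\omega_i\|\tilde w_i\|_*.
\end{equation}
For the sender we introduce
\begin{equation}
q_{im}=\langle\tilde w_i,Q_m\rangle-\alpha(k\mu_m-1),\qquad r_{im}=q_{im}+\varphi'(P_{im})-\nu_i,
\label{eq:residual}
\end{equation}
where $\nu_i$ is chosen so that $\sum_mP_{im}r_{im}=0$. For the receiver we introduce the advantages
\begin{equation}
\Delta_{im}(o,a)=\tilde w_i(o,a)-\sum_{a'}Q_m(o,a')\tilde w_i(o,a')\in[-1,1].
\end{equation}
Let $\bar\Delta_m(c)$ be the mean of $i\mapsto\Delta_{im}(c)$ under the posterior law $(\omega_iP_{im}/\mu_m)_i$. Let $c_m$ be a coordinate whose variance under this law is largest, and $\sigma_m^2$ that variance. The set
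\begin{equation}
U=\{m:\sigma_m>2\gamma\}
\end{equation}
consists of the \emph{ambiguous} messages, on which the states disagree about the value of some action.

We recall the derivatives of a softmax vector $\Pi$ when its logits move along a direction $z$ (see for instance \cite[proof of Proposition 1]{anita}). With $\hat z=z-\langle\Pi,z\rangle$ and any fixed vector $q$,
\begin{equation}
\dot\Pi(m)=\Pi(m)\hat z(m),\qquad \langle q,\ddot\Pi\rangle=\sum_m\Pi(m)\big(q(m)-\langle q,\Pi\rangle\big)\hat z(m)^2.
\label{eq:softmax}
\end{equation}
In particular
\begin{equation}
\frac{\partial\Lcal}{\partial u_{im}}=\omega_iP_{im}r_{im},\qquad
k\frac{\partial\Lcal}{\partial v_m(c)}=\gamma-Q_m(c)\big(\gamma|\Acal|-k\mu_m\bar\Delta_m(c)\big).
\label{eq:gradient}
\end{equation}
The first lemma shows that, at a nearly critical point, almost all the lost reward comes from the ambiguous messages.

\begin{lemma}\label{lemma:first}
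At a nearly critical point, for all $i,j,m,c$:
\begin{enumerate}
\item\label{it:floor} $P_{im}\ge\lambda/(4\alpha k^2)$ and $|r_{im}|\le\delta$;
\item\label{it:load} $|k\mu_m-1|\le2/\alpha\le1/2$;
\item\label{it:similar} if $\|\tilde w_i-\tilde w_j\|_*\le\delta$ then $|\log(P_{im}/P_{jm})|\le6\delta/\tau$;
\item\label{it:receiver} $0\le\gamma|\Acal|-k\mu_m\bar\Delta_m(c)\le2$ and $Q_m(c)\ge\gamma/4$;
\item\label{it:regret} $\beta(J_*-J)\le4d\gamma+3|U|/(2k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Item \ref{it:floor}}: Let $\Hcal_i\le\log k$ be the entropy of the row $i$ of $P$. From \eqref{eq:residual},
\[
r_{im}=q_{im}-\sum_{m'}P_{im'}q_{im'}+\tau(-\log P_{im}-\Hcal_i)+\frac{\lambda}{kP_{im}}-\lambda .
\]
The lower bound on $P_{im}$ is clear when $P_{im}>1/k$. Otherwise the term in $\tau$ is nonnegative. Since the oscillation of $m\mapsto q_{im}$ is at most $1+\alpha k$, we get
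\[
\frac{\lambda}{2k}\ge\frac{\zeta}{\omega_i}\ge P_{im}r_{im}\ge\frac\lambda k-(2+\alpha k)P_{im}\ge\frac\lambda k-2\alpha kP_{im}.
\]
This gives the lower bound, and then $|r_{im}|\le\zeta/(\omega_iP_{im})\le\delta$.

\noindent{\bf Item \ref{it:load}}: If $\mu_m\ge\mu_{m'}$, some state $i$ has $P_{im}\ge P_{im'}$. As $\varphi'$ decreases, \eqref{eq:residual} gives $q_{im}-q_{im'}\ge-2\delta$. Hence $\alpha k(\mu_m-\mu_{m'})\le1+2\delta\le2$. The numbers $k\mu_m$ have average $1$, and the claim follows.

\noindent{\bf Item \ref{it:similar}}: Here $|q_{im}-q_{jm}|\le\delta$, so $\varphi'(P_{im})-\varphi'(P_{jm})$ is within $3\delta$ of $\nu_i-\nu_j$ for every $m$. Both rows sum to $1$, so this difference is nonnegative for some $m$ and nonpositive for some $m$. Therefore $|\nu_i-\nu_j|\le3\delta$, and
\[
\tau|\log(P_{im}/P_{jm})|\le|\varphi'(P_{im})-\varphi'(P_{jm})|\le6\delta .
\]

\noindent{\bf Item \ref{it:receiver}}: Since $k\zeta\le\gamma/2$, relation \eqref{eq:gradient} gives
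\[
Q_m(c)\big(\gamma|\Acal|-k\mu_m\bar\Delta_m(c)\big)\ge\gamma/2 .
\]
The second factor is thus positive, and it is at most $1/4+3/2\le2$.

\noindent{\bf Item \ref{it:regret}}: Items \ref{it:load} and \ref{it:receiver} imply $\bar\Delta_m(c)\le2\gamma|\Acal|$. Hence
\[
\|\tilde w_i\|_*-\langle\tilde w_i,Q_m\rangle=\sum_o\max_a\Delta_{im}(o,a)\le2d\gamma+\sum_c|\Delta_{im}(c)-\bar\Delta_m(c)|.
\]
The posterior mean of the left hand side is at most $2d\gamma+d\sigma_m\le4d\gamma$ for $m\notin U$, and at most $1$ for $m\in U$. We multiply by $\mu_m$ and sum, using $\mu_m\le3/(2k)$ on $U$.
\qed\end{proof}

The next lemma contains the second order information. At a stable point, a change of the sender that preserves the loads can hardly change what the messages say about the advantages.

\begin{lemma}\label{lemma:second}
Let $x$ be stable and let $z\in\R^{n\times k}$ satisfy $\sum_mP_{im}z_{im}=0$ for all $i$. Put
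\[
F_m=k\sum_i\omega_iP_{im}z_{im}\Delta_{im}(c_m),\qquad L_m=k\sum_i\omega_iP_{im}z_{im}.
\]
Then
\begin{equation}
\frac\gamma9\|F\|^2\le\alpha\|L\|^2+\sum_{i,m}\omega_i\big[(\tau+\delta)kP_{im}+2\lambda\big]z_{im}^2.
\label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ be a variation of $v$ and $\hat y_m(o,a)=y_m(o,a)-\sum_{a'}Q_m(o,a')y_m(o,a')$. By \eqref{eq:softmax} and $s^2\varphi''(s)=-\tau s-\lambda/k$, the second derivative along $e=(z,y)$ is, at any point,
\begin{align}
k\nabla^2\Lcal(e,e)={}&\sum_{i,m}\omega_i\big[(r_{im}-\tau)kP_{im}-\lambda\big]z_{im}^2-\alpha\|L\|^2\nonumber\\
&+2k\sum_{i,m,c}\omega_iP_{im}z_{im}Q_m(c)\Delta_{im}(c)y_m(c)\nonumber\\
&-\sum_{m,c}\big(\gamma|\Acal|-k\mu_m\bar\Delta_m(c)\big)Q_m(c)\hat y_m(c)^2.
\label{eq:hessian}
\end{align}
Given $b\in\R^k$, take $y_m(c_m)=b_m/Q_m(c_m)$ and $y_m(c)=0$ for $c\ne c_m$. The middle line equals $2\langle b,F\rangle$. By item~\ref{it:receiver} of lemma~\ref{lemma:first}, the sum in the last line is at most $2\sum_{m,c}Q_m(c)y_m(c)^2\le8\|b\|^2/\gamma$. On the other hand, stability and $k\zeta\le\lambda p_{\min}\le\gamma/16$ give
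\[
k\nabla^2\Lcal(e,e)\le k\zeta\Big(\|z\|^2+\frac{16\|b\|^2}{\gamma^2}\Big)\le\lambda\sum_{i,m}\omega_iz_{im}^2+\frac{\|b\|^2}{\gamma}.
\]
Since $r_{im}\ge-\delta$, the right hand side of \eqref{eq:key} is therefore at least $2\langle b,F\rangle-9\|b\|^2/\gamma$. We choose $b=\gamma F/9$.
\qed\end{proof}

\subsection{Optimality of the stable points}

We now bound the number of ambiguous messages. If they are too many, the states can trade messages among themselves at almost constant loads, which \eqref{eq:key} forbids.

\begin{proposition}\label{prop:landscape}
For any game and any stable point $x$:
\begin{enumerate}
\item\label{it:I} in regime (I), $\displaystyle J_*-J(x)\le4d\gamma+\frac{3K(\delta)}{2k}$;
\item\label{it:II} in regime (II), $J_*-J(x)\le4nd\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
By item~\ref{it:regret} of lemma~\ref{lemma:first}, it suffices to prove $|U|\le K(\delta)$ in regime (I) and $U=\emptyset$ in regime (II).

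\noindent{\bf Item \ref{it:I}}: Suppose that $|U|>K(\delta)$. Take a partition with $K(\delta)$ classes and a representative of each class. Set
\[
h_{im}=\tfrac12\big(\Delta_{im}(c_m)-\bar\Delta_m(c_m)\big)\in[-1,1].
\]
Counting dimensions, we find a unit vector $\xi\in\R^k$, supported in $U$, such that
\[
s_i:=\sum_mP_{im}h_{im}\xi_m
\]
vanishes at every representative.

Let $j$ represent the class of $i$. Then $|h_{im}-h_{jm}|\le\delta$, and item~\ref{it:similar} of lemma~\ref{lemma:first} gives $|P_{im}-P_{jm}|\le12(\delta/\tau)P_{im}$. With $\eta=13\delta/\tau=0.013\gamma^3$ it follows that
\[
|s_i|=|s_i-s_j|\le\eta\sum_mP_{im}|\xi_m| .
\]
Put $N_m=k\sum_i\omega_iP_{im}|s_i|$. The Cauchy-Schwarz inequality and $k\mu_m\le3/2$ yield
\begin{equation}
k\sum_i\omega_is_i^2\le\eta^2\sum_mk\mu_m\xi_m^2\le\tfrac32\eta^2,\qquad
\|N\|^2\le\tfrac32k\sum_i\omega_is_i^2\le\tfrac94\eta^2.
\label{eq:errors}
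\end{equation}

We apply lemma~\ref{lemma:second} to $z_{im}=h_{im}\xi_m-s_i$, which is admissible by the definition of $s_i$. Under the posterior of $m$, the mean of $h_{im}$ is $0$ and that of $h_{im}\Delta_{im}(c_m)$ is $\sigma_m^2/2$. Hence
\[
|L_m|\le N_m,\qquad \big|F_m-\tfrac12k\mu_m\sigma_m^2\xi_m\big|\le N_m .
\]
On $U$ we have $\frac12k\mu_m\sigma_m^2\ge\gamma^2$. So $\|F\|\ge\gamma^2-\frac32\eta\ge0.99\gamma^2$, and the left hand side of \eqref{eq:key} exceeds $0.1\gamma^5$.

For the right hand side, bounding a variance by a second moment gives
\[
k\sum_{i,m}\omega_iP_{im}z_{im}^2\le\sum_mk\mu_m\xi_m^2\le\tfrac32 ,
\]
while \eqref{eq:errors} gives $\sum_{i,m}\omega_iz_{im}^2\le2+3\eta^2$. The right hand side of \eqref{eq:key} is thus at most
\[
\frac{9\eta^2}{4\gamma}+\frac32(\tau+\delta)+2\lambda(2+3\eta^2)\le(0.001+0.016+0.041)\gamma^5,
\]
a contradiction.

\noindent{\bf Item \ref{it:II}}: Now $k\omega_i=1$. The square matrix $P$ has row sums $1$ and column sums $k\mu_m\le1+2/\alpha$. We follow the usual proof of Birkhoff's theorem. As long as the support contains that of a permutation matrix $I^\pi=(\one_{\pi(i)=m})_{i,m}$, we subtract the largest multiple of $I^\pi$ that keeps the entries nonnegative. Each step creates a zero, so we end with
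\[
P=P'+E,\qquad P'=\sum_\pi b_\pi I^\pi,\qquad b_\pi\ge0,\quad E\ge0,
\]
where the support of $E$ contains no permutation. The rows of $E$ have a common sum $\theta$ and its columns have sums at most $\theta+2/\alpha$. By Hall's theorem, some $\ell\ge1$ rows of $E$ are supported in at most $\ell-1$ columns. Hence $\ell\theta\le(\ell-1)(\theta+2/\alpha)$ and $\theta\le2(n-1)/\alpha$. In particular $P'\ne0$, and the column sums of $E$ are at most $2n/\alpha=\gamma^2/4$.

Fix a message $m$. Let $h_i=\frac12(\Delta_{im}(c_m)-\Delta')$, where $\Delta'\in[-1,1]$ is such that $\sum_iP'_{im}h_i=0$. Consider
\[
T=\sum_\pi b_\pi\,h_{\pi^{-1}(m)}\,I^\pi .
\]
Every row and every column of $T$ sums to $\sum_iP'_{im}h_i=0$. Moreover $|T|\le P$ entrywise, and $T_{im}=P'_{im}h_i$ in the column $m$. The entrywise quotient $z=T/P$ is therefore admissible in lemma~\ref{lemma:second}, with $|z|\le1$, $L=0$ and $F_m=2\sum_iP'_{im}h_i^2$. Inequality \eqref{eq:key} gives
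\[
\frac\gamma9F_m^2\le n(\tau+\delta+2\lambda)=\frac{\gamma^5}{50},
\]
so that $F_m\le\gamma^2/2$. Finally
\[
\tfrac12\sigma_m^2\le k\mu_m\sigma_m^2\le4\sum_iP_{im}h_i^2\le2F_m+4\sum_iE_{im}\le2\gamma^2,
\]
which means that $m\notin U$.
\qed\end{proof}

\subsection{Fixed time step}

We turn to the algorithm. Write $\epsilon_k=3K(\delta)/(2k)$ in regime (I) and $\epsilon_k=0$ in regime (II).

\begin{proposition}\label{prop:fixed}
There is a universal constant $C$ with the following property. In either regime, let $0<\rho\le(\gamma p_{\min}/k)^C$. Then for any initial guess $X_0$ and any $t\ge(1+\|X_0\|)/\rho^2$,
\begin{equation}
\Pbb\Big[J_*-J(X_t)\le\epsilon_k+\frac{Cd\gamma}{\beta}\log\frac k\gamma\Big]\ge1-\exp(-\rho^{-1/5}).
\end{equation}
\end{proposition}
\begin{remark}\label{rem:poly}
Given $\epsilon\in(0,1)$, take for $\gamma$ a small universal multiple of $\beta\epsilon/(d\log(kd/\epsilon))$. The error is then at most $\epsilon_k+\epsilon$. The number of rounds needed is polynomial in $k$, $d$, $1/p_{\min}$, $1/\epsilon$, $\|X_0\|$ and the logarithm of the inverse failure probability.
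\end{remark}
\begin{proof}
We check the hypotheses of lemma~\ref{lemma:escape} in the appendix.

\noindent{\bf Level of the stable points}: Define $\Phi=\beta J_*+\tau\log k-\Lcal$, that is,
\begin{align}
\Phi={}&\beta(J_*-J)+\frac{\alpha k}{2}\sum_m\Big(\mu_m-\frac1k\Big)^2+\tau\sum_i\omega_i(\log k-\Hcal_i)\nonumber\\
&+\frac\lambda k\sum_{i,m}\omega_i\log\frac1{P_{im}}+\frac\gamma k\sum_{m,c}\log\frac1{Q_m(c)}.
\label{eq:phi}
\end{align}
The five terms are nonnegative. At a stable point, proposition~\ref{prop:landscape} and lemma~\ref{lemma:first} bound them respectively by
\[
4d\gamma+\epsilon_k,\qquad \frac2\alpha,\qquad \tau\log k,\qquad \lambda\log\frac{4\alpha k^2}{\lambda},\qquad d\gamma\log\frac4\gamma .
\]
So every stable point satisfies $\Phi\le\Phi_0:=\epsilon_k+Cd\gamma\log(k/\gamma)$.

\noindent{\bf Regularity}: The derivatives of the log-sum-exp function along unit vectors are joint cumulants of variables bounded by $1$. Hence, if $\Pi$ is any of the probabilities $P_{im}$ or $Q_m(c)$, the derivatives of orders $1$ to $4$ of $\log\Pi$ are bounded by $C$, and those of $\Pi$ by $C\Pi$. Those of $\Hcal_i$ are then bounded by $C(1+\log k)$. It follows that $\|G_t\|$ and the derivatives of orders $1$ to $4$ of $\Lcal$ are bounded by some $B=C\alpha k$. As $\Phi(0)\le1+\lambda\log k+d\gamma\log|\Acal|\le1+k+\alpha$, we may also assume that $\Phi(x)\le B(1+\|x\|)$ for all $x$.

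\noindent{\bf Noise in an unstable direction}: Let $x$ be nearly critical with $\Phi(x)>\Phi_0$. It is not stable, so $\nabla^2\Lcal(x)$ has a unit eigenvector $e=(z^0,y)$ with eigenvalue larger than $\zeta$. Put $z_{im}=z^0_{im}-\sum_{m'}P_{im'}z^0_{im'}$. Since $\Lcal$ is unchanged when a constant is added to a row of $u$, the value $k\nabla^2\Lcal(e,e)$ is given by \eqref{eq:hessian}.

For a round played at $x$ we have $Y:=\langle e,Z\rangle=Y_1+Y_2$, with $Y_1=z_{SM}$ and $Y_2=\hat y_M(O,A)$. These two variables are centered and orthogonal, and $|Y|\le\|Z\|\le2$. In \eqref{eq:hessian}, the first line is at most $k\delta\,\E[Y_1^2]/p_{\min}$ and the last line is nonpositive, by lemma~\ref{lemma:first}. The middle line equals $2k\beta\,\E[RY_1Y_2]\le k\,\E[Y^2]$. Thus $\zeta\le2\E[Y^2]/p_{\min}$, and the positive and negative parts of $Y$ satisfy
\[
\E[Y_+]=\E[Y_-]=\tfrac12\E|Y|\ge\tfrac14\E[Y^2]\ge\zeta p_{\min}/8 .
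\]
Now $\langle e,G_t\rangle=\beta(1+R)Y+Y'$, where $Y'$ depends only on $x$ and $(S',S'')$ and is independent of the round. Its absolute value is at least $\beta Y_+$ when $Y'\ge0$, and at least $\beta Y_-$ when $Y'<0$. Therefore
\[
\E\big[|\langle e,G_t\rangle|\ \big|\ X_t=x\big]\ge B\kappa,\qquad\text{where }\kappa:=\frac{\beta\zeta p_{\min}}{8B}.
\]

\noindent{\bf Conclusion}: Since $B\kappa\le\zeta$, the hypothesis of lemma~\ref{lemma:escape} holds for $f=-\Phi/B$, $f_0=-\Phi_0/B$ and the estimator $G_t/B$, whose time step is $B\rho$. Both $B$ and $1/\kappa$ are bounded by a universal power of $k/(\gamma p_{\min})\ge16$. So if the exponent in the statement is large enough, the condition on the time step is met and the failure probability in the lemma is at most $\exp(-\rho^{-1/5})$. Using $3B\kappa\le\gamma$, we obtain for all $t\ge0$
\begin{equation}
\Pbb\Big[\Phi(X_t)\le\Phi_0+\gamma+\big(\Phi(X_0)-B\rho^2t\big)_+\Big]\ge1-\exp(-\rho^{-1/5}).
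\label{eq:master}
\end{equation}
The positive part vanishes for $t\ge(1+\|X_0\|)/\rho^2$. We conclude with $\beta(J_*-J)\le\Phi$.
\qed\end{proof}

\subsection{Behavior when $\gamma\to0$}

A time dependent regularization gives exact optimality. The schedule below depends on the game only through $n$ and $d$.

\begin{proposition}\label{prop:as}
Let $k=n$. Run the algorithm in successive phases $j=1,2,\dots$, where phase $j$ consists of $T_j=4^{j^2}$ iterations in regime (II) with $\gamma_j=1/(4dj)$ and $\rho_j=2^{-j}$. Then for any game and any initial guess, $J(X_t)\to J_*$ almost surely.
\end{proposition}
\begin{proof}
Let $\Phi^j$ and $B_j=O(j^2)$ be the values of $\Phi$ and $B$ in phase $j$, and let $a_j\to0$ be that of $\Phi_0+\gamma$. For large $j$, estimate \eqref{eq:master} applies within phase $j$, conditionally on its starting point. The series $\sum_jT_j\exp(-2^{j/5})$ converges. By the Borel-Cantelli lemma, almost surely the event in \eqref{eq:master} holds at every iteration of every late enough phase.

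Since $\sum_jB_j\rho_j<\infty$, the starting point of phase $j$ has norm $O(T_{j-1})$, whereas $\rho_j^2T_j=4^{j-1}T_{j-1}$. So for large $j$, phase $j$ ends with $\Phi^j\le a_j$. From one phase to the next $\alpha$ is multiplied by at most $4$ and the other coefficients in \eqref{eq:phi} do not increase, so $\Phi^{j+1}\le4\Phi^j$ everywhere. Consequently $\Phi^{j+1}\le a_{j+1}+4a_j$ throughout phase $j+1$, and $J_*-J\le n\Phi^{j+1}$ tends to $0$.
\qed\end{proof}

\subsection{Behavior when $\alpha=0$}

The load penalty cannot be replaced by a larger vocabulary or by a tuning of the other terms.

\begin{proposition}\label{prop:negative}
Consider $n\ge5$ equiprobable states, no side information and the actions $0,\dots,n$. The action $0$ always pays $s=2/\sqrt n$, and an action $a\ge1$ pays $\one_{a=S}$. Take $\omega=p$, $\beta=1$ and $\alpha=0$. For every $k\ge2$, $\tau\ge0$ and $\lambda,\gamma>0$, the functional $\Lcal$ has a local maximum where $J\le2/\sqrt n$, although $J_*=1$.
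\end{proposition}
\begin{proof}
It is enough to find a local maximum in the variables $(P,Q)$. With $\gamma'=\gamma/k$,
\[
\Lcal=\frac1n\sum_{i,m}\big[P_{im}\big(sQ_m(0)+Q_m(i)\big)+\varphi(P_{im})\big]+\gamma'\sum_{m,a}\log Q_m(a).
\]
This function is invariant when the same permutation is applied to the states and to the actions $1,\dots,n$. The symmetric points are those with $P_{im}=\mu_m$ and $Q_m(i)=q_m$ for all $i\ge1$. They satisfy $J\le s$, because $s>1/n$. Owing to the barriers, $\Lcal$ attains its maximum over the symmetric points, say at $\bar x$. Optimality in $q_m$ reads
\[
\mu_m(ns-1)=\gamma'n\big(1/q_m-1/Q_m(0)\big),
\]
so $Q_m(0)\ge q_m$ at $\bar x$.

A symmetric variation has $\dot P_{im}=a_m$ with $\sum_ma_m=0$, $\dot Q_m(i)=b_m$ and $\dot Q_m(0)=-nb_m$. The corresponding second derivative at $\bar x$ is nonpositive:
\[
\sum_m\Big[2(1-ns)a_mb_m+\varphi''(\mu_m)a_m^2-\gamma'\Big(\frac{n}{q_m^2}+\frac{n^2}{Q_m(0)^2}\Big)b_m^2\Big]\le0.
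\]
Using $Q_m(0)\ge q_m$ and maximizing over $b$ we get
\begin{equation}
\sum_m\Big[\varphi''(\mu_m)+\frac{(ns-1)^2}{n+1}\,\frac{q_m^2}{\gamma'n}\Big]a_m^2\le0\qquad\text{whenever }\sum_ma_m=0.
\label{eq:symmetric}
\end{equation}

Any variation is the sum of a symmetric one and of a transverse one, whose average over the permutations is zero. A transverse variation has $\dot P_{im}=a_{im}$ with $\sum_ma_{im}=0$, $\dot Q_m(i)=b_{im}$ and $\dot Q_m(0)=0$. Its second derivative at $\bar x$ is
\[
\sum_{i,m}\Big[\frac2na_{im}b_{im}+\frac{\varphi''(\mu_m)}{n}a_{im}^2-\frac{\gamma'b_{im}^2}{q_m^2}\Big]
\le\frac1n\sum_{i,m}\Big[\varphi''(\mu_m)+\frac{q_m^2}{\gamma'n}\Big]a_{im}^2 .
\]
Since $(ns-1)^2>n+1$, inequality \eqref{eq:symmetric} applied to each row shows that this is negative when $a\ne0$. The left hand side is also negative when $a=0$ and $b\ne0$. So $\Lcal$ is strictly concave in the transverse directions near $\bar x$.

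By invariance, the transverse first derivatives vanish at every symmetric point. Hence $\Lcal(x'+e)\le\Lcal(x')\le\Lcal(\bar x)$ for $x'$ symmetric and close to $\bar x$, and $e$ transverse and small.
\qed\end{proof}

\section{Summary and discussion}\label{sec:conclusion}

Two independent softmax learners can be guaranteed to find a nearly optimal protocol in any finite cooperative signaling game with enough messages. The penalty keeps every message in use and the entropy makes similar states behave alike. A count of dimensions then shows that at most $K(\delta)$ messages of a stable point remain ambiguous (proposition~\ref{prop:landscape}). The sampling noise is enough to reach the level of the stable points in polynomial time (proposition~\ref{prop:fixed}). When $k=n$, a vanishing regularization gives almost sure convergence of the reward to $J_*$ (proposition~\ref{prop:as}). Without the penalty, bad local maxima persist (proposition~\ref{prop:negative}).

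For $k=n$ one could of course give the sender an injective code by hand, and the point is that gradient ascent reaches the same value from any starting point. In regime (I) with $k<n$ no such code exists, and the agents discover from the rewards which states can share a message.

The results have limits. The policies are tabular and there is a single one-way message. The degree of our polynomial is large, so the prescribed constants are not practical recommendations, and we report no experiments. Finally, when $k$ is smaller than $K(\delta)$ we do not compare the outcome with the best protocol on $k$ messages. What gradient learners can guarantee in that range remains open.

\appendix
\section{Appendix}

The following lemma controls the last iterate of a stochastic gradient ascent near saddle points, which need not be isolated.

\begin{lemma}\label{lemma:escape}
There is a universal $c_0>0$ with the following property. Let $f\in C^4(\R^N)$ have derivatives of orders $1$ to $4$ bounded by $1$ as multilinear forms. For each $x$ let $G(x)$ be a random vector with $\|G(x)\|\le1$ and $\E[G(x)]=\nabla f(x)$. Let $f_0\in\R$ and $\kappa\in(0,1]$. Assume that whenever $f(x)<f_0$ and $\|\nabla f(x)\|\le\kappa$, the Hessian at $x$ has a unit eigenvector $e$ with eigenvalue at least $\kappa$ and $\E[\langle e,G(x)\rangle^2]\ge\kappa^2$.

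Let $X_{t+1}=X_t+\rho G_t$, where $X_0$ is deterministic and, given the past, $G_t$ has the law of $G(X_t)$. If $0<\rho\le c_0\kappa^{28}$, then for all $t\ge0$
\begin{equation}
\Pbb\Big[f(X_t)\le f_0-3\kappa-\big(f_0-f(X_0)-\rho^2t\big)_+\Big]\le2\rho^{-2}\exp(-\rho^{-1/4}).
\end{equation}
\end{lemma}
\begin{proof}
{\bf A Lyapunov function}: Write $g=\nabla f$ and $H=\nabla^2f$. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define the symmetric matrix $\Gamma(x)=\chi(H(x)/\kappa)$.

As $\chi'$ is smooth with compact support, there is a Schwartz function $\vartheta$ such that
\[
\chi(s)=\int\frac{e^{\mathrm i\theta s}-1}{\mathrm i\theta}\,\vartheta(\theta)\,d\theta .
\]
By Duhamel's formula, the $\ell$-th derivative of $H\mapsto e^{\mathrm i\theta H}$ on symmetric matrices is bounded by $|\theta|^\ell$ in operator norm. Hence $\|D\Gamma\|\le C/\kappa$ and $\|D^2\Gamma\|\le C/\kappa^2$, whatever the dimension.

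Choose a universal $c_1\in(0,1/2]$ with $c_1\kappa\|D\Gamma\|\le1/2$ and put $h=c_1\kappa\Gamma g$. Then
\begin{equation}
\big\|Dh[z]-c_1\kappa\Gamma Hz\big\|\le\tfrac12\|z\|\|g\|,
\label{eq:Dh}
\end{equation}
and $\|h\|\le\kappa$, $\|Dh\|\le1$, $\|D^2h\|\le C/\kappa$. Define
\[
W=f+\psi(h),\qquad \psi(y)=\sqrt{\rho+\|y\|^2}.
\]
We have $f\le W\le f+2\kappa$, and $W$ is $2$-Lipschitz. The function $\psi$ is convex and $1$-Lipschitz. On the ball $\|y\|\le2\sqrt\rho$ it satisfies $\nabla^2\psi\succeq\rho\psi^{-3}I\succeq5^{-3/2}\rho^{-1/2}I$.

\noindent{\bf Drift}: The matrices $\Gamma$ and $H$ commute, and $h$ lies in the span of the eigenvectors of $H$ with eigenvalue at least $\kappa/2$. So \eqref{eq:Dh} gives
\[
\langle h,Dh[g]\rangle\ge\langle h,Hh\rangle-\tfrac12\|h\|\|g\|^2\ge\tfrac\kappa2\|h\|^2-\tfrac12\psi(h)\|g\|^2 .
\]
Let $x'=x+\rho G(x)$. The vector $h(x')$ is within $C\rho^2/\kappa$ of $h+\rho Dh[G]$, and $\|\rho Dh[G]\|\le\sqrt\rho$. Expanding $f$ and $\psi$ and taking expectations,
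\begin{align}
\E[W(x')]-W(x)\ge{}&\frac\rho2\|g\|^2+\frac{\rho\kappa}{2}\frac{\|h\|^2}{\psi(h)}\nonumber\\
&+\frac{\rho^{3/2}}{23}\one_{\|h\|\le\sqrt\rho}\;\E\|Dh[G]\|^2-\frac{C\rho^2}{\kappa}.
\label{eq:drift}
\end{align}
Suppose that $f(x)<f_0$. If $\|g\|\ge\rho^{1/4}$, the first term is at least $\rho^{3/2}/2$. If $\|h\|\ge\sqrt\rho$, the second is at least $\kappa\rho^{3/2}/3$. Otherwise $\|g\|<\rho^{1/4}\le\kappa$ and the hypothesis provides an eigenvector $e$, for which $\Gamma e=e$. By \eqref{eq:Dh} and the triangle inequality in $L^2$, for $c_0$ small,
\[
\big(\E[\langle e,Dh[G]\rangle^2]\big)^{1/2}\ge c_1\kappa^3-\tfrac12\rho^{1/4}\ge\tfrac12c_1\kappa^3 ,
\]
and the third term is at least $c_1^2\kappa^6\rho^{3/2}/92$. In all three cases, for $c_0$ small, the last term of \eqref{eq:drift} removes at most half of the gain. Thus, for a universal $c_2\in(0,1]$,
\begin{equation}
\E[W(x')]-W(x)\ge c_2\kappa^6\rho^{3/2}\qquad\text{whenever }f(x)<f_0 .
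\label{eq:positive}
\end{equation}

\noindent{\bf Exponential moment}: Set $\Lambda=c_2\kappa^6\rho^{-1/2}/8$ and $V_t=\exp\big(\Lambda(f_0-W(X_t))\big)$. We have $2\Lambda\rho\le1$ and, for $c_0$ small, $\Lambda\kappa\ge\rho^{-1/4}\ge1$. One step changes $W$ by at most $2\rho$.

If $f(X_t)<f_0$, then \eqref{eq:positive} and the inequality $e^{-s}\le1-s+s^2$, valid for $|s|\le1$, show that the conditional mean of $V_{t+1}$ is at most $(1-4\Lambda^2\rho^2)V_t$. If $f(X_t)\ge f_0$, then $V_{t+1}\le3$. Hence
\[
\E[V_{t+1}]\le(1-4\Lambda^2\rho^2)\E[V_t]+3 .
\]
With $\Theta_t=(f_0-f(X_0)-\rho^2t)_+$ and $\Lambda\ge1$ this gives
\[
\E[V_t]\le e^{\Lambda\Theta_t}+\rho^{-2}\le2\rho^{-2}e^{\Lambda\Theta_t}.
\]
On the event of the statement $V_t\ge e^{\Lambda(\Theta_t+\kappa)}$, and Markov's inequality ends the proof.
\qed\end{proof}

\section{Further comments on the size of the vocabulary}

In regime (I), tuned as in remark~\ref{rem:poly}, the error is at most $2\epsilon$ as soon as $k\ge3K(\delta)/(2\epsilon)$. We give two examples.

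First, let $S$ and $O$ be independent and $R=\one_{A=F(S,O)}$ for an unknown function $F$, so that $J_*=1$. States with the same row $F(i,\cdot)$ have the same profile, so $K(\delta)$ is at most the number of distinct rows. The rounded up binary logarithm of this number is the deterministic one-way communication complexity of $F$ \cite{kushilevitz}. The learners therefore reach error $\epsilon$ with $\log_2(1/\epsilon)+O(1)$ additional bits.

Second, suppose that the profiles span a space of dimension $\ell\le d$. The volume bound gives $K(\delta)\le(1+4/\delta)^\ell$. So $k=(d/\epsilon)^{O(\ell)}$ messages suffice, whatever the number of states and without any cluster structure.

The order $K/k$ of the error cannot be improved for protocols with equal loads. Take a Lewis game with $K\le k$ states, of which $K-1$ are rare, with probability $1/(2k)$ each. Suppose that every message has probability $1/k$, and consider a best reply of the receiver, which may be taken deterministic. If $j$ messages are answered by naming a rare state, each of them contributes an error of at least $1/(2k)$. Moreover at least $K-1-j$ rare states are never named. The error is thus at least $\max(j,K-1-j)/(2k)\ge(K-1)/(4k)$. Likewise the vocabulary of regime (II) is the smallest possible for general games, since a Lewis game with $n$ states needs $n$ messages to approach $J_*$.

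\end{document}
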